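# A Short Proof of Stability for Decentralized Riemannian Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper (Anonymous, 2026) bounds the replace-one stability of stochastic decentralized projected Riemannian gradient descent (DPRGD) and its adapt-then-combine variant (DPRGD-ATC) on compact embedded manifolds. The main work is to estimate how far an update leaves the manifold, which is done by tracking tangent and normal components separately for each method. We replace that analysis by one Taylor expansion of the projection residual at the weighted average of the agents. The expansion covers both methods and their final output, and the consensus induction no longer depends on a second-order estimate. We recover both stability theorems with their original hypotheses and constants. The same argument gives smaller projection factors, needs only one of the two original step restrictions, and orders the bounds of the two methods for every mixing factor $\sigma<1$.

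## 1 Introduction

The stability of a stochastic gradient method is usually proved by following two runs whose training sets differ in one sample (Hardt et al., 2016). In Euclidean space, this argument extends to a network of agents because a doubly stochastic matrix cannot increase the mean distance between the runs (Richards & Rebeschini, 2020; Le Bars et al., 2024).

On a manifold $\mathcal M$, every iteration of DPRGD ends with a nearest-point projection $\mathcal P$, which can separate the runs. If $\mathcal M$ has reach at least $\tau$ and $u,v$ lie within $r<\tau$ of it, then

$$\|\mathcal P(u)-\mathcal P(v)\|\le (1-r/\tau)^{-1}\|u-v\|. \tag{1}$$

These factors multiply over time, so one needs $r$ to be quadratic in the step size. Anonymous (2026), which we call the source paper, obtains this by working in the tangent space of the receiving agent. It bounds the normal parts of the chords to other agents, the normal parts of their gradients, and the effect of a tangent displacement. The resulting estimates differ between the two methods, and both enter the induction that controls consensus.

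Our proof uses the residual $\Psi(u)=u-\mathcal P(u)$, whose norm is the distance to $\mathcal M$. Take points $x_j\in\mathcal M$ with diameter at most $D$ and vectors $v_j\in T_{x_j}\mathcal M$ of length at most $s$. Since $\Psi$ vanishes on $\mathcal M$, its value at an average of the $x_j$ is $O(D^2)$, and its derivative there along any $v_j$ is $O(Ds)$. For small $D+s$ and any two probability vectors $\alpha,\beta$, this gives

$$\operatorname{dist}\Big(\sum_j\alpha_jx_j+\sum_j\beta_jv_j,\ \mathcal M\Big)\le \frac{C_1}{2}(D+s)^2, \tag{2}$$

where $C_1$ bounds the second derivative of $\mathcal P$. Changing the update order changes the weights $\beta$, and the right side does not depend on them.

**Informal theorem.** Let $\varepsilon_{\rm B}$, $\varepsilon_{\rm A}$, and $\varepsilon_{\rm E}$ be the source paper's stability bounds for DPRGD, DPRGD-ATC, and the Euclidean iteration. Under its hypotheses, (1) and (2) show that the first two bounds are valid and that

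$$\varepsilon_{\rm A}(T)\le\varepsilon_{\rm B}(T)\le\exp\Big(C_{\rm geom}\sum_{t<T}\eta_t^2\Big)\varepsilon_{\rm E}(T), \tag{3}$$

with $C_{\rm geom}$ independent of the horizon $T$ and the data.

Theorem 2 is a slightly stronger statement, and Corollary 3 recovers the original one. Appendix A proves both, including (1) and (2). The contributions are:

- **One distance estimate.** Inequality (2) handles both updates and the output. Its proof needs no tangent–normal decomposition and no chord inequality.
- **A simpler consensus induction.** The triangle inequality keeps the iterates in the domain of $\mathcal P$. The quadratic estimate is applied once the induction is over, which removes a step restriction.
- **Comparison under weak mixing.** The two methods have the same distance formula, evaluated at different diameters. Our bounds are therefore ordered for all $\sigma<1$, whereas the original comparison assumes $\sigma<1/2$.

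### 1.1 Related work

**Stability of decentralized methods.** The link between stability and generalization goes back to Bousquet & Elisseeff (2002). We use the coupling of Hardt et al. (2016), in the decentralized form of Richards & Rebeschini (2020) and Le Bars et al. (2024). The manifold theorems and DPRGD-ATC are due to Anonymous (2026), whose proof is the only earlier one we know. We retain its plan of passing from consensus to distance and then to stability, along with most of its notation.

**Consensus on submanifolds.** Deng & Hu (2025) introduce DPRGD. Our induction borrows two devices from them: controlling the projection domain by the triangle inequality, and comparing projected iterates with a projected mean (Lemma 3.2 and Theorem 3.3 of the arXiv version). Hu & Deng (2024) accommodate weak mixing by using a projection Lipschitz constant close to one. The source paper does the same in its Theorem 14, without ordering the two bounds.

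**Projection and averaging.** Inequality (1) is due to Federer (1959). The monotonicity argument we use for it is standard in the theory of proximally smooth sets (Clarke et al., 1995; Poliquin et al., 2000). For $s=0$, quadratic bounds like (2) are known from the study of convexity defects (Attali et al., 2013) and of manifold subdivision schemes (Wallner & Dyn, 2005). The closest argument is Lemma 4.4 of Deng & Hu (2025), which expands $\mathcal P$ at the projected mean and cancels the linear terms by averaging. Our addition is to expand at the unprojected mean and let that expansion also control tangent vectors based at different points.

## 2 Problem, algorithms, and stability

Let $\mathcal M\subset\mathbb R^d$ be a nonempty compact $C^3$ embedded manifold without boundary. Write $\operatorname{dist}(u)$ for the distance from $u$ to $\mathcal M$, and $\mathcal P(u)$ for the nearest point when it is unique. A dataset $S$ assigns samples $z_{i1},\dots,z_{in}\in\mathcal Z$ to each of $m$ agents, and $N=mn$. The empirical risk of a loss $\ell$ is $F_S(x)=N^{-1}\sum_{i,k}\ell(x,z_{ik})$. For i.i.d. samples, the population risk is $F(x)=\mathbb E_z\ell(x,z)$. We regard the Riemannian gradient $\operatorname{grad}\ell(x,z)\in T_x\mathcal M$ as a vector in $\mathbb R^d$.

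**Assumption 1** (Regularity, as in the source paper). *Every $u$ with $\operatorname{dist}(u)<\tau$ has a unique nearest point. For some $0<h<\tau/4$ and $C_1>0$, the map $\mathcal P$ is $C^2$ near the tube $\{\operatorname{dist}\le h\}$ and satisfies $\|\mathcal P''\|\le C_1$ on it. Each $\ell(\cdot,z)$ is $C^2$, is $L_0$-Lipschitz, and has values in $[0,M_0]$. Its Riemannian gradient is $L_g$-Lipschitz and has norm at most $G$, where $G>0$. Lipschitz constants refer to the ambient norm.*

**The two updates.** Fix a nonnegative doubly stochastic matrix $Q$. Put $J=\mathbf 1\mathbf 1^\top/m$ and assume $\sigma=\|Q-J\|_2<1$. All agents start at one point $x_0\in\mathcal M$. This point, the matrix $Q$, and the steps $\eta_0,\dots,\eta_{T-1}\ge0$ are deterministic and do not depend on the data.

At time $t$, agent $i$ draws an independent uniform index $I_i^t\in\{1,\dots,n\}$ and computes $g_i^t=\operatorname{grad}\ell(x_i^t,z_{i,I_i^t})$. Both methods then take the form

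$$x_i^{t+1}=\mathcal P(y_i^t),\qquad y_i^t=\sum_jQ_{ij}x_j^t-\eta_t\sum_jR_{ij}g_j^t. \tag{4}$$

DPRGD, indexed by $\nu={\rm B}$, has $R=I$. DPRGD-ATC, indexed by $\nu={\rm A}$, has $R=Q$. We use only that $R$ is nonnegative and doubly stochastic, with

$$\|R-J\|_2\le\theta_\nu,\qquad \theta_{\rm B}=1,\quad\theta_{\rm A}=\sigma.$$

**Output.** Let $\bar x^t=m^{-1}\sum_ix_i^t$. The algorithm returns $\mathcal A(S)=\mathcal P(\bar x^T)$. We set $\eta_T=0$, so that this last projection counts as one more step.

**Stability and generalization.** The algorithm has *stability at most $\epsilon$* if

$$\mathbb E\,|\ell(\mathcal A(S),z)-\ell(\mathcal A(S'),z)|\le\epsilon \tag{5}$$

for all $z$ and all datasets $S,S'$ differing in one sample. The expectation is over the sampled indices, which the two runs share. The generalization gap is $F(\mathcal A(S))-F_S(\mathcal A(S))$.

## 3 Stability of both update orders

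For a matrix $X$ with rows $x_1,\dots,x_m$, define the consensus error and diameter by

$$E(X)=m^{-1/2}\|X-JX\|_F,\qquad D(X)=\max_{i,j}\|x_i-x_j\|.$$

Fix a number $L$ such that

$$L\ge\big(1-h/(4\tau)\big)^{-1},\qquad L\sigma<1. \tag{6}$$

The source paper's main theorems correspond to $\sigma<1/2$ and $L=2$. Any $\sigma<1$ admits such an $L$ after $h$ is decreased, and decreasing $h$ preserves Assumption 1. Define

$$e_0=0,\quad e_{t+1}=L(\sigma e_t+\eta_tG),\quad \delta_t=\sqrt{2m}\,e_t,\quad \Lambda=\frac{\sqrt{2m}\,L}{1-L\sigma},\quad U=\sum_{t<T}\eta_t^2. \tag{7}$$

All the stability bounds are values of one function of a sequence of radii $r=(r_0,\dots,r_T)\in[0,\tau)^{T+1}$:

$$\Phi(r)=\frac{2L_0G}{N}\sum_{s<T}\eta_s\prod_{t=s+1}^{T-1}(1+\eta_tL_g)\prod_{t=s}^{T}\Big(1-\frac{r_t}{\tau}\Big)^{-1}. \tag{8}$$

This function is nondecreasing in each radius. The Euclidean bound is $\varepsilon_{\rm E}(T)=\Phi(0)$.

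**Theorem 2** (Stability and generalization of both methods). *Suppose that Assumption 1 and (6) hold, and that $\eta_t\le h/(4G(\Lambda+1))$ for all $t$. For $\nu\in\{{\rm B},{\rm A}\}$ and $0\le t\le T$, put*

$$\tilde r_{\nu,t}=\min\Big\{\frac h4,\ \frac{C_1}{2}(\theta_\nu\delta_t+\eta_tG)^2\Big\}. \tag{9}$$

*(a) For every dataset and every choice of indices, method $\nu$ is well defined, with $E(X^t)\le\theta_\nu e_t$ and $D(X^t)\le\theta_\nu\delta_t$. The points $y_i^t$ for $t<T$ and $\bar x^t$ for $t\le T$ lie within $\tilde r_{\nu,t}$ of $\mathcal M$.*

*(b) Method $\nu$ has stability at most $\min\{M_0,\Phi(\tilde r_\nu)\}$. For i.i.d. samples, its expected generalization gap is at most this number in absolute value.*

*(c) The two bounds satisfy*

$$\Phi(\tilde r_{\rm A})\le\Phi(\tilde r_{\rm B})\le\exp\Big(\frac{C_1G^2(\Lambda+1)^2}{\tau}\,U\Big)\,\varepsilon_{\rm E}(T).$$

**Proof mechanism.** While the consensus bound holds, all points to be projected at a given time lie in one ball of radius $h/4$ centered on $\mathcal M$. Projection is $L$-Lipschitz on that ball, which gives the next consensus bound. After this induction, (2) supplies the radii (9). Inserting the corresponding factors (1) into the Euclidean coupling produces (8).

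**Why the base point matters.** Seen from agent $i$, an update is a displacement of length up to $D+\eta G$. Its square already contains a mixed term of order $D\eta G$, and gradients received from other agents contribute a second one. Seen from $\sum_jQ_{ij}x_j$, the displacement has length at most $\eta G$, and all gradients are treated alike. The mixed term then appears once for either update order.

## 4 Recovering the original bounds

The next statement consists of Theorems 2 and 3 and inequality (3) of Anonymous (2026). Our $\Lambda$ and $K$ are the constants $S_*$ and $K_*$ of that paper.

**Corollary 3** (The original stability theorems). *Under Assumption 1, let $\sigma<1/2$ and $L=2$. Put $a=1/(2\tau)+C_1/2$ and $K=a\Lambda^2+C_1\Lambda+C_1/2$, and suppose that*

$$\eta_t\le\eta_*=\min\Big\{\frac{h}{4G(\Lambda+1)},\ \sqrt{\frac{h}{4KG^2}}\Big\}.$$

*For $0\le t\le T$, define*

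$$\begin{aligned}
r_{{\rm B},t}&=a\delta_t^2+C_1\delta_t\eta_tG+\tfrac12C_1\eta_t^2G^2,\\
r_{{\rm A},t}&=a\sigma^2\delta_t^2+2C_1\sigma\delta_t\eta_tG+\tfrac12C_1\eta_t^2G^2,
\end{aligned}$$

*and let $\varepsilon_\nu(T)=\Phi(r_\nu)$. Then $r_{{\rm A},t}\le r_{{\rm B},t}\le h/4$, and parts (a) and (b) of Theorem 2 hold with $r_\nu$ in place of $\tilde r_\nu$. Inequality (3) holds with $C_{\rm geom}=2KG^2/\tau$.*

Since $\eta_T=0$, the factor with $t=T$ in $\Phi(r_\nu)$ is the source paper's output factor $o_{\nu,T}$. Thus $\varepsilon_{\rm B}$ and $\varepsilon_{\rm A}$ are exactly its expressions (9) and (14). Its value of $C_{\rm geom}$ is the larger number $2G^2(K+8am/(1-2\sigma))/\tau$.

**Comparison of the proofs.** Both proofs rest on the same classical property of normal rays, stated in Appendix A. Table 1 lists what each builds on top of it.

Table 1: Steps of the two proofs. Numbers in the middle column refer to the source paper.

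| Step | Anonymous (2026) | This paper |
|---|---|---|
| Lipschitz bound for $\mathcal P$ | Derived from the normal-chord inequality (20) | Monotonicity of nearest points |
| Distance before projection | The chord inequality, three further estimates (22)–(24), and a calculation for each method | One Taylor expansion |
| Projection domain | Both quadratic distance bounds and their ordering, inside the induction | Triangle inequality |
| Step restrictions | Two | One |
| Ordering of the bounds | Difference of two polynomials, for $\sigma<1/2$ | $\theta_{\rm A}\le\theta_{\rm B}$, for $\sigma<1$ |

## 5 Conclusion

Expanding the projection residual at the agents' average gives one distance bound for both update orders. Together with the classical Lipschitz estimate for projection, it reduces the manifold stability theorems to the usual consensus and coupling recursions. The ordering proved here compares upper bounds, as does the original one. The source paper's local sensitivity example and stationarity guarantees are separate results, which we have not revisited.

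## A Complete proofs

We use one published result, the normal-ray property (Federer, 1959, Theorem 4.8; Leobacher & Steinicke, 2021, Propositions 2 and 6):

> If $\mathcal M$ has reach at least $\tau$, $p\in\mathcal M$, $w\perp T_p\mathcal M$, and $\|w\|<\tau$, then $\mathcal P(p+w)=p$.

By continuity of the distance, $p$ is still a nearest point to $p+w$ when $\|w\|=\tau$.

### A.1 Two geometric estimates

**Lemma 4** (Federer's Lipschitz bound). *If $\operatorname{dist}(u),\operatorname{dist}(v)\le r<\tau$, then (1) holds.*

*Proof.* The case $r=0$ is immediate. Otherwise let $p=\mathcal P(u)$, $q=\mathcal P(v)$, and

$$u^*=p+\frac\tau r(u-p),\qquad v^*=q+\frac\tau r(v-q).$$

By first-order optimality, $u-p$ and $v-q$ are normal at $p$ and $q$. The normal-ray property therefore makes $p$ and $q$ nearest points to $u^*$ and $v^*$. Adding $\|u^*-p\|^2\le\|u^*-q\|^2$ and $\|v^*-q\|^2\le\|v^*-p\|^2$ gives

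$$0\le\frac r\tau\langle u^*-v^*,p-q\rangle=\langle u-v,p-q\rangle-\Big(1-\frac r\tau\Big)\|p-q\|^2.$$

Now apply Cauchy–Schwarz. □

**Lemma 5** (Averaged points and tangent vectors). *Let $x_1,\dots,x_m\in\mathcal M$ have pairwise distances at most $D$, and let $v_j\in T_{x_j}\mathcal M$ satisfy $\|v_j\|\le s$. If $D+s\le h$, then (2) holds for all probability vectors $\alpha,\beta$.*

*Proof.* The map $\Psi(u)=u-\mathcal P(u)$ vanishes on $\mathcal M$, so $\Psi(x_j)=0$ and $\Psi'(x_j)v_j=0$. Put $\mu=\sum_j\alpha_jx_j$ and $v=\sum_j\beta_jv_j$. Then $\|x_j-\mu\|\le D$ and $\|v\|\le s$. The closed ball of radius $h$ about $x_1$ contains $\mu$, $\mu+v$, and every $x_j$. This ball is convex, and $\|\Psi''\|=\|\mathcal P''\|\le C_1$ on it.

Expand $\Psi$ at $\mu$. Evaluating at $x_j$ gives $\|\Psi(\mu)+\Psi'(\mu)(x_j-\mu)\|\le C_1D^2/2$. The linear terms cancel when averaged with weights $\alpha_j$, so $\|\Psi(\mu)\|\le C_1D^2/2$. Also,

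$$\|\Psi'(\mu)v_j\|=\|(\Psi'(\mu)-\Psi'(x_j))v_j\|\le C_1Ds.$$

Evaluating the expansion at $\mu+v$ now yields

$$\operatorname{dist}(\mu+v)=\|\Psi(\mu+v)\|\le\|\Psi(\mu)\|+\|\Psi'(\mu)v\|+\frac{C_1}{2}s^2\le\frac{C_1}{2}(D+s)^2.\qquad\square$$

### A.2 Consensus error and distance along a trajectory

Solving the recursion (7) gives

$$\delta_t=\sqrt{2m}\,LG\sum_{k=0}^{t-1}(L\sigma)^k\eta_{t-1-k}.$$

Thus $(\delta_t)_{t=0}^T$ is a nonnegative combination of delayed copies of $(\eta_t)_{t=0}^T$, with total weight at most $\Lambda G$. By the triangle inequality,

$$\|\delta\|_\infty\le\Lambda G\|\eta\|_\infty,\qquad \|\delta\|_2\le\Lambda G\sqrt U. \tag{10}$$

In particular, the step restriction of Theorem 2 gives $\delta_t+\eta_tG\le h/4$.

*Proof of Theorem 2(a).* Write $\theta=\theta_\nu\le1$. We show by induction that $X^t$ is defined and $E(X^t)\le\theta e_t$. This holds at $t=0$ because the agents start together. Suppose it holds at time $t$. For $i\ne j$,

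$$\|x_i^t-x_j^t\|^2\le2\|x_i^t-\bar x^t\|^2+2\|x_j^t-\bar x^t\|^2\le2mE(X^t)^2,$$

so $D(X^t)\le\theta\delta_t$. If $t<T$, it follows from (4) that every $y_i^t$, and hence their mean $\bar y^t$, lies within $\theta\delta_t+\eta_tG\le h/4$ of $x_1^t\in\mathcal M$. On that ball $\mathcal P$ is defined, and it is $L$-Lipschitz by Lemma 4 and (6).

Let $Y^t$ and $\Gamma^t$ have rows $y_i^t$ and $g_i^t$. A mean minimizes the sum of squared distances, so

$$E(X^{t+1})^2\le\frac1m\sum_i\|\mathcal P(y_i^t)-\mathcal P(\bar y^t)\|^2\le L^2E(Y^t)^2.$$

Double stochasticity gives

$$Y^t-JY^t=(Q-J)(X^t-JX^t)-\eta_t(R-J)\Gamma^t.$$

Since $\|\Gamma^t\|_F\le\sqrt m\,G$, we obtain $E(X^{t+1})\le L(\sigma\theta e_t+\theta\eta_tG)=\theta e_{t+1}$. This completes the induction.

The points $y_i^t$ and $\bar x^t$ are within $h/4$ of $x_1^t$, which is the first bound in (9). For the second, apply Lemma 5 with $D=\theta\delta_t$ and $s=\eta_tG$. For $y_i^t$, take $\alpha_j=Q_{ij}$, $\beta_j=R_{ij}$, and $v_j=-\eta_tg_j^t$. For $\bar x^t$, take uniform weights and $v_j=0$. □

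### A.3 Coupling and expected generalization

*Proof of Theorem 2(b).* Let $S$ and $S'$ differ in sample $k_*$ of agent $i_*$, and mark the run on $S'$ with primes. Put

$$\Delta_t=\frac1m\sum_i\|x_i^t-x_i'^{\,t}\|,\qquad c_t=(1-\tilde r_{\nu,t}/\tau)^{-1},\qquad \xi_t=\mathbf 1\{I_{i_*}^t=k_*\}.$$

If agent $j$ reads the same sample in both runs, its two gradients differ by at most $L_g\|x_j^t-x_j'^{\,t}\|$. Otherwise $j=i_*$ and $\xi_t=1$, and they differ by at most $2G$.

By part (a) and Lemma 4, $\|x_i^{t+1}-x_i'^{\,t+1}\|\le c_t\|y_i^t-y_i'^{\,t}\|$. The columns of $Q$ and $R$ sum to one, so

$$\Delta_{t+1}\le c_t\Big[\Delta_t+\frac{\eta_t}{m}\sum_j\|g_j^t-g_j'^{\,t}\|\Big]\le c_t\Big[(1+\eta_tL_g)\Delta_t+\frac{2\eta_tG}{m}\xi_t\Big].$$

The factors $c_t$ are deterministic, $\mathbb E\xi_t=1/n$, and $\Delta_0=0$. Taking expectations and iterating gives

$$\mathbb E\Delta_T\le\frac{2G}{N}\sum_{s<T}\eta_sc_s\prod_{t=s+1}^{T-1}c_t(1+\eta_tL_g).$$

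Part (a) and Lemma 4 also give $\|\mathcal A(S)-\mathcal A(S')\|\le c_T\Delta_T$. The left side of (5) is therefore at most $L_0c_T\mathbb E\Delta_T\le\Phi(\tilde r_\nu)$. It is at most $M_0$ as well, because $0\le\ell\le M_0$.

For i.i.d. data, list the samples as $z_1,\dots,z_N$, and form $S^{(k)}$ by replacing $z_k$ with a fresh sample. Then $S^{(k)}$ has the law of $S$ and is independent of $z_k$. Hence $\mathbb EF(\mathcal A(S))=\mathbb E\ell(\mathcal A(S^{(k)}),z_k)$, and

$$\mathbb E\big[F(\mathcal A(S))-F_S(\mathcal A(S))\big]=\frac1N\sum_k\mathbb E\big[\ell(\mathcal A(S^{(k)}),z_k)-\ell(\mathcal A(S),z_k)\big].$$

Conditioning on the samples and applying (5) bounds each term in absolute value. □

### A.4 The geometric factor and the original constants

Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, every sequence of radii in $[0,h/4]$ satisfies

$$\Phi(r)\le\exp\Big(\frac2\tau\sum_{t=0}^Tr_t\Big)\Phi(0). \tag{11}$$

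*Proof of Theorem 2(c).* The first inequality follows from $\theta_{\rm A}\le\theta_{\rm B}$ and the monotonicity of $\Phi$. The second follows from (11), because (10) gives

$$\sum_{t=0}^T\tilde r_{{\rm B},t}\le\frac{C_1}{2}\|\delta+G\eta\|_2^2\le\frac{C_1}{2}G^2(\Lambda+1)^2U.\qquad\square$$

*Proof of Corollary 3.* The hypotheses of Theorem 2 hold with $L=2$. From the definitions,

$$r_{{\rm B},t}-r_{{\rm A},t}=a(1-\sigma^2)\delta_t^2+C_1(1-2\sigma)\delta_t\eta_tG\ge0.$$

By (10) and Cauchy–Schwarz,

$$r_{{\rm B},t}\le KG^2\eta_*^2\le\frac h4,\qquad \sum_{t=0}^Tr_{{\rm B},t}\le KG^2U.$$

Monotonicity of $\Phi$ and (11) now give (3) with $C_{\rm geom}=2KG^2/\tau$. Finally, $a\ge C_1/2$, so comparing coefficients shows that

$$r_{\nu,t}\ge\frac{C_1}{2}(\theta_\nu\delta_t+\eta_tG)^2\ge\tilde r_{\nu,t}$$

for both methods. Parts (a) and (b) of Theorem 2 remain true for these larger radii. □
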